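\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{definition}[Theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Can Width Make Gradient Methods Converge to the Max-margin Classifier under Deep ReLU Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether over-parameterization makes gradient methods maximize the margin of a deep ReLU network, as mean-field theory predicts for two-layer networks. The answer is negative at every depth $L\ge3$. We construct an open set of linearly separable datasets in $\RR^d$, independent of the width, on which fully connected networks attain normalized margin $\Omega(d^{-3})$. We first show that at every width the margin has exponentially suboptimal local maxima, enclosed by a barrier whose height does not depend on the width. We then show that gradient flow from a Gaussian initialization in the feature-learning scaling ends up inside this barrier, except with probability exponentially small in the width. The training loss tends to zero, but the margin stays below $2^{-d/20}$ times the maximum. The same holds for gradient descent (GD) and stochastic gradient descent (SGD) with a small constant stepsize. The construction applies to any task that is nearly uncorrelated with every single neuron, and it makes no assumption on the trajectory.
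\end{abstract}

\section{Introduction}

Margin maximization is a leading explanation of why unregularized gradient methods find classifiers that generalize. Given samples $(x_i,y_i)\in\RR^d\times\{\pm1\}$ and a model $f(\theta;x)$, these methods minimize
\[
\LL(\theta)=\frac1n\sum_{i=1}^n\ell\big(y_if(\theta;x_i)\big),
\]
where $\ell$ is the exponential or the logistic loss. For a linear model and separable data, GD converges in direction to the max-margin classifier \citep{soudry}. \citet{xu} asked when this remains true under ReLU models. They showed that a single neuron can be attracted to a local max-margin direction instead of the global one, and they left multi-layer networks open.

The obstruction in their model is a shortage of neurons: a sample that does not activate the only neuron exerts no force on it. It is natural to hope that enough width removes all such obstructions. For two-layer networks this hope is supported by \citet{chizat}, who proved, under regularity and convergence assumptions, that the margin reached from a random initialization tends to the global maximum as time and width grow. For deep networks, the general theory gives convergence to a KKT point of the max-margin problem \citep{lyuli,ji20}, and does not say how good that point is. This leaves two questions.

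\begin{itemize}
\item In a sufficiently wide two-layer network, a global maximizer of the margin can be reached from any point along a path on which the margin does not decrease. Is this true for deep networks, at least from points that already classify the data correctly?
\item Even if bad local maxima exist, a wide randomly initialized network might never meet them. Do gradient methods on such a network maximize the margin, or at least approximate it within a moderate factor?
\end{itemize}

\subsection{Main Contributions}

We answer both questions negatively for fully connected ReLU networks of every depth $L\ge3$, with all layers trained and all hidden layers arbitrarily wide.

We start from any classification task that is nearly uncorrelated with every single ReLU neuron. We append a weak coordinate that reveals the label, and we add two clusters of easy samples. We prove that the networks which rely on the weak coordinate are separated from all much better networks by a barrier in the margin. The barrier is the same at every width (Theorem~\ref{thm:land}).

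We then follow gradient flow from Gaussian initialization to infinite time. With probability $1-Ce^{-cm}$ at width $m$, the loss tends to zero and the flow is captured behind the barrier (Theorem~\ref{thm:gf}). The dataset is chosen \emph{before} the width, and it can be perturbed freely within an open set. The main step is a rigidity result: on two samples of equal norm at an acute angle, all stationary points of the margin with positive value have the same value, whatever the width (Proposition~\ref{prop:two}). We extend the conclusion to GD and SGD with a constant stepsize (Theorem~\ref{thm:sgd}).

For the inner product task, the margin found is exponentially smaller than the maximum. Moreover, if the sign of the weak coordinate is flipped, every max-margin network still classifies all points of the task correctly, while the trained network misclassifies all of them (Theorem~\ref{thm:gap}). To our knowledge, this is the first proof that margin maximization by wide networks does not extend beyond two layers.

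\subsection{Related Work}

\textbf{Implicit bias of gradient descent:}
For homogeneous networks, once the loss is small, gradient flow increases a smoothed margin \citep{lyuli} and converges in direction to a KKT point \citep{ji20}. Global optimality is known for deep linear networks \citep{ji19,ji20}, for very wide two-layer networks under additional assumptions \citep{chizat,ji20}, and for two-layer networks on special data \citep{phuong,lyu21}. In the other direction, deep linear convolutional networks lead to a nonconvex margin problem \citep{gunasekar}, and \citet{vardi} gave architectures and initializations for which the limit is not even locally optimal. The closest work to ours is \citet{lyu21}. They showed that three added samples can steer a two-layer leaky ReLU network of a given width, with sufficiently small initialization, to a suboptimal linear classifier. We borrow the idea of steering with added samples. Our data and initialization scale are fixed while the width is arbitrary, which is the regime where the two-layer theory predicts global optimality.

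\textbf{Implicit bias of SGD:}
\citet{schechtman} viewed normalized SGD as a stochastic approximation of a differential inclusion on the sphere. They proved convergence to its critical set on the event that the normalized margin stays bounded away from zero. We use their viewpoint for the last stage of SGD, and we prove that the event occurs on our datasets.

\textbf{Wide deep networks and depth separation:}
Global convergence results for deep networks at infinite width concern the training loss \citep{pham,chen}. They are consistent with our theorem, in which the loss also vanishes. Depth separations in terms of the weight norm were proved by \citet{ongie} and \citet{parkinson}, and \citet{ren} showed that a deep mean-field network can learn a particular depth-separating function. Our use of the inner product function follows \citet{hajnal}. The preference of trained networks for simple features with small margin was documented by \citet{shah}.

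\section{Deep ReLU Classification Model}\label{sec:model}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\sigma(z)=\max\{z,0\}$. A network of depth $L\ge3$ and width $m$ has parameters $\theta=(W_1,\dots,W_L)$, with $W_1\in\RR^{m\times d}$, $W_2,\dots,W_{L-1}\in\RR^{m\times m}$ and $W_L\in\RR^{1\times m}$. It computes
\[
h^0=x,\qquad z^l=W_lh^{l-1},\qquad h^l=\sigma(z^l),\qquad f(\theta;x)=z^L .
\]
With $q_i(\theta)=y_if(\theta;x_i)$, the training problem is
\begin{equation}
\min_\theta\ \LL(\theta)=\frac1n\sum_{i=1}^n\ell(q_i(\theta)),\qquad \ell(q)=e^{-q}\ \text{ or }\ \ell(q)=\ln(1+e^{-q}).\tag{P}
\end{equation}
Put $\rho(\theta)=|\theta|/\sqrt L$. Then $\prod_l|W_l|\le\rho(\theta)^L$, so $f(\theta;\cdot)$ is $\rho(\theta)^L$-Lipschitz. The normalized margin and its maximum at width $m$ are
\[
\mu(\theta)=\frac{\min_iq_i(\theta)}{\rho(\theta)^L},\qquad \mu_m^*=\max_{\theta\ne0}\mu(\theta).
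\]
Up to the factor $L^{L/2}$, this is the margin of \citet{lyuli}.

\textbf{Algorithms.}
A \emph{backpropagation gradient} of $f(\cdot\,;x)$ at $\theta$ is a tuple $g=(b^l(h^{l-1})^\top)_{l\le L}$, where $b^L=1$ and $b^l=D_lW_{l+1}^\top b^{l+1}$. Here $D_l$ is diagonal, and its $j$th entry is $1$ if $z^l_j>0$, is $0$ if $z_j^l<0$, and lies in $[0,1]$ if $z_j^l=0$. Let $\DD f(\theta;x)$ be the convex hull of these tuples. Its elements satisfy $\ip g\theta=Lf(\theta;x)$. We use the chain rule of \citet{bolte}: along any absolutely continuous curve, for almost every $t$, we have $\frac d{dt}f(\theta(t);x)=\ip g{\dot\theta(t)}$ for all $g\in\DD f(\theta(t);x)$. Gradient flow is the inclusion
\begin{equation}
\dot\theta\in-\frac1n\sum_{i=1}^n\ell'(q_i(\theta))\,y_i\,\DD f(\theta;x_i),\qquad\theta(0)=\theta_0.\tag{GF}
\end{equation}
Its solutions include those of the Clarke subgradient flow. They satisfy $\dot\LL=-|\dot\theta|^2$, and hence exist for all time. Let $g_i(\theta)$ be the backpropagation gradient at $x_i$ for a fixed convention $\sigma'(0)\in[0,1]$. The discrete algorithms are
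\begin{align}
\theta_{j+1}&=\theta_j-\frac\eta n\sum_{i=1}^n\ell'(q_i(\theta_j))\,y_i\,g_i(\theta_j),\tag{GD}\\
\theta_{j+1}&=\theta_j-\eta\,\ell'(q_{i_j}(\theta_j))\,y_{i_j}\,g_{i_j}(\theta_j),\tag{SGD}
\end{align}
where the indices $i_j$ are independent and uniform.

The entries of $\theta_0$ are independent $\mathcal N(0,\alpha^2/m)$ variables, for an arbitrary fixed $\alpha>0$. By homogeneity of $\sigma$, this is the maximal update parameterization of \citet{yang}. At depth two it is the mean-field scaling of \citet{chizat}.

\textbf{Datasets.}
Our datasets are built from a task that no single neuron can detect.

\begin{definition}
A labeled set $\Xi=\{(\xi_j,y_j)\}_{j=1}^N\subset\RR^{d-2}\times\{\pm1\}$ with $|\xi_j|\le1/2$ is \emph{$\epsilon$-hard} if there are probability distributions on its positive points and on its negative points, with expectations $\EE_+$ and $\EE_-$, such that
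\[
\big|\EE_+\sigma(c+w^\top\xi)-\EE_-\sigma(c+w^\top\xi)\big|\le\epsilon|w|\qquad\text{for all }c\in\RR,\ w\in\RR^{d-2}.
\]
\end{definition}

Fix $\gamma\in(0,1/4]$ and an $\epsilon$-hard set $\Xi$ with $\epsilon\le\gamma^4/32$. Put
\[
s_0=\frac{\gamma^3}8,\qquad\tau=\frac{s_0^2}{16},\qquad Q_B=\big(1+B^{-2/(L-1)}\big)^{-(L-1)/2}.
\]
Since $Q_B\to1$ as $B\to\infty$, we can fix $B>1$ with
\begin{equation}\label{eq:B}
\gamma Q_B-\sqrt{1-Q_B^2}\ \ge\ (1-\tau/4)\gamma .
\end{equation}
Let $\bar x_\pm=(B,\pm1,0)\in\RR\times\RR\times\RR^{d-2}$. For $T\ge1$ and an integer $K\ge4/(\tau\gamma)$, consider the following $n=2K+N$ \emph{prototypes}:
\begin{itemize}
\item \emph{easy:} $K$ copies of $T\bar x_+$ with label $+1$, and $K$ copies of $T\bar x_-$ with label $-1$;
\item \emph{hard:} the points $(\gamma B,\gamma y_j,\xi_j)$ with label $y_j$, for $j\le N$.
\end{itemize}
Let $\mathcal S(T,K)$ be the open set of datasets obtained by moving each prototype by less than $\nu:=1/K$. All of them are linearly separated by the second coordinate, which we call the \emph{shortcut}.

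\section{Implicit Bias of GD in Learning Deep ReLU Models}

\subsection{Landscape of Deep ReLU Models}

Let $V$ be the block of $W_1$ that acts on $\xi$. The ratio $s(\theta)=|V|/|W_1|$ measures how much the network looks at the hard task. Define the open cone
\[
\WW=\{\theta:\ \mu(\theta)>(1-\tau)\gamma,\ \ s(\theta)<s_0\}.
\]

\begin{Theorem}[Width-independent barrier]\label{thm:land}
For every dataset in $\mathcal S(T,K)$ and every width $m\ge2$, the following hold.
\begin{enumerate}
\item No $\theta$ satisfies both $\mu(\theta)\ge(1-\tau)\gamma$ and $s(\theta)=s_0$.
\item The cone $\WW$ contains a local maximizer of $\mu$ with margin at least $(1-\tau/2)\gamma$.
\item Every $\theta\in\WW$ has $\mu(\theta)\le2\gamma$, and $y f(\theta;(\gamma B,\gamma y,\xi))>0$ for all $y\in\{\pm1\}$ and $|\xi|\le1/2$.
\end{enumerate}
\end{Theorem}

By item 1, a path can leave $\WW$ only by lowering the margin to $(1-\tau)\gamma$. The reason is that the hard task cannot be exploited without new features in two layers. Changing the first layer alone gains almost nothing, because the task is hard. A margin close to $\gamma$ forces $W_2$ to be close to rank one, so the second layer has no capacity to spare. Item 3 says that the networks in $\WW$ classify by the shortcut and ignore $\xi$.

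\subsection{Convergence of Gradient Flow}

The next result shows that random initialization leads into $\WW$.

\begin{Theorem}[Implicit bias of gradient flow]\label{thm:gf}
Fix $L\ge3$, $\alpha>0$, the loss, and $\Xi,\gamma,B$ as above. There are $T,K_0,C,c>0$ such that the following holds for every $K\ge K_0$, every dataset in $\mathcal S(T,K)$ and every width $m\ge d$. With probability at least $1-Ce^{-cm}$ over $\theta_0$, every solution of (GF) satisfies
\[
\LL(\theta(t))\le C/t\ \text{ for all }t>0,\qquad\text{and}\qquad\theta(t)\in\WW\ \text{ for all large }t.
\]
\end{Theorem}

The easy samples dominate the gradient until the outputs are of order $\ln K$. During this stage the network is in effect trained on the two points $T\bar x_\pm$. We need it to come close to the best margin on these two points before the stage ends, and the length of the stage cannot depend on the width. The following proposition supplies this uniformity.

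\begin{Proposition}[Rigidity on two samples]\label{prop:two}
Consider a sequence of depth-$L$ networks $\theta$ of arbitrary widths, with bounded operator norms $\|W_l\|$. For each network, let $(x,y,g)$ be a random triple with finitely many values, where $y\in\{\pm1\}$ and $g$ is a backpropagation gradient of $f(\cdot\,;x)$ at $\theta$. Put $G=(G_1,\dots,G_L)=\EE[yg]$. Suppose that for some $Q>0$, along the sequence,
\[
\max|x-\bar x_y|\to0,\qquad\max_l\|G_l-QW_l\|\to0,\qquad\EE[yf(\theta;x)]\to Q,
\]
and $\liminf\,\pm f(\theta;\bar x_\pm)\ge Q$ for both signs. Then $Q=Q_B$.
\end{Proposition}

Thus every approximate KKT point of the two-sample problem with positive value has margin close to $Q_B$, which is nearly the trivial upper bound $1$. Such a network puts almost all of its first-layer weight on the shortcut.

\subsection{Implicit Bias of GD and SGD}

The conclusion survives discretization and sampling noise over the infinite time horizon.

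\begin{Theorem}[Implicit bias of GD and SGD]\label{thm:sgd}
In the setting of Theorem~\ref{thm:gf}, the following holds with probability at least $1-Ce^{-cm}$ over $\theta_0$. For every $\delta>0$ there is $\eta_0>0$ such that, for every constant stepsize $\eta\in(0,\eta_0]$, GD satisfies
\[
\LL(\theta_j)\to0\qquad\text{and}\qquad\theta_j\in\WW\ \text{ for all large }j,
\]
and SGD satisfies the same with probability at least $1-\delta$ over the sampled indices.
\end{Theorem}

It remains to choose a hard task that a deep network solves with a large margin. The inner product modulo two gives our main result.

\begin{Theorem}[Exponential gap at every width]\label{thm:gap}
Fix $L\ge3$, $\alpha>0$ and the loss. For every sufficiently large $d$ there are $C,c>0$ and a nonempty open set of linearly separable datasets in $\RR^d$ with the following properties at every width $m\ge d$.
\begin{enumerate}
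\item The maximum margin satisfies $\mu_m^*\ge c_Ld^{-3}$, where $c_L>0$ depends only on $L$.
\item With probability at least $1-Ce^{-cm}$, every solution of (GF) satisfies $\LL(\theta(t))\to0$ and
\[
\limsup_{t\to\infty}\mu(\theta(t))\ \le\ 2^{-d/20}\,\mu_m^* .
\]
\item Flip the sign of the shortcut in the hard prototypes, and keep their labels. Every max-margin network classifies all the resulting points correctly. On the event in item 2, $\theta(t)$ misclassifies all of them for all large $t$.
\end{enumerate}
Items 2 and 3 also hold for GD and SGD, in the sense of Theorem~\ref{thm:sgd}.
\end{Theorem}

\section{Further Discussions}

\subsection{Comparison with Two-layer Networks}

At depth two, no dataset has such a barrier once $m\ge2n+2$. The argument is standard; see \citet{wang}. When $\rho(\theta)=1$, the vector of outputs on the data is a convex combination of the output vectors of normalized neurons. By Carath\'eodory's theorem, we can continuously remove all but $n+1$ neurons without changing the outputs. Place a maximizer $\theta^*$ on $n+1$ of the free neurons. Along $\sqrt{1-t}\,\theta+\sqrt t\,\theta^*$ the margin is concave in $t$ and maximal at $t=1$, so it does not decrease. Three is therefore the smallest depth at which a barrier can survive over-parameterization.

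\subsection{Scope of the Results}

The failure is not caused by finite-width fluctuations that act over long times. The proof shows that $\theta(t)-\theta_0$ lies in $\WW$ from a time that does not depend on $m$.

The results are worst-case statements. In Theorem~\ref{thm:gap}, $B$ is exponentially large in $d$. The number $K_0$ comes from a compactness argument, and we give no explicit bound on it. The scale $\alpha$ is arbitrary but is fixed before the dataset, so we do not cover a fixed dataset with $\alpha\to0$, or with $\alpha\to\infty$ as in the kernel regime. The threshold $\eta_0$ may depend on the dataset, the width and $\theta_0$. Finally, item 3 of Theorem~\ref{thm:gap} concerns an exponentially small shift of the data, and is not a bound on the in-distribution test error.

\section{Conclusion}

For ReLU networks with three or more layers, no amount of width guarantees that gradient methods find a classifier of nearly maximum margin. They can fit the data and then remain forever in a region where the margin is exponentially suboptimal. The gap between local and global max-margin directions, which \citet{xu} found for one neuron, thus reappears in arbitrarily wide deep networks. Properties of the global max-margin network cannot be transferred to the trained network without assumptions on the data. It remains open to identify natural assumptions that suffice, and to decide whether the same mechanism can cause a constant in-distribution test error.

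\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Proof of Theorem~\ref{thm:land}}

\textbf{Item 1.}
Suppose that $\mu(\theta)\ge(1-\tau)\gamma$ and $s:=s(\theta)=s_0$. Rescaling each layer to $|W_l|=1$ preserves $s$ and does not decrease $\mu$, so assume this normalization. Since $\nu\le\tau\gamma$, every hard prototype $x$ with label $y$ has $yf(\theta;x)\ge(1-2\tau)\gamma$.

Write $W_1=[w_0,w,V]$, so that $|V|=s$ and $|w|^2\le1-s^2$. Put $\phi(\xi)=\sigma(\gamma Bw_0+V\xi)$. For a pair of hard prototypes $x_\pm=(\gamma B,\pm\gamma,\xi_\pm)$, define
\[
\delta=h^1(x_+)-h^1(x_-),\qquad e=\phi(\xi_+)-\phi(\xi_-),\qquad u=\delta-e .
\]
Then $|e|\le s$ and $|u|\le2\gamma|w|\le2\gamma-\gamma s^2$. The map $z^2\mapsto f$ is $1$-Lipschitz, so
\begin{equation}\label{eq:W2}
|W_2\delta|\ge2\gamma(1-2\tau).
\end{equation}
As $|\delta|\le2\gamma+s$, this gives $\|W_2\|\ge1-2\tau-s/(2\gamma)$. Hence the second singular value $\kappa$ of $W_2$ satisfies
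\[
\kappa^2\le1-\|W_2\|^2\le4\tau+s/\gamma\le\gamma^2/4 .
\]
Let $a$ be a top right singular vector of $W_2$, and let $\perp$ denote projection onto $a^\perp$. Then
\begin{equation}\label{eq:split}
|W_2\delta|^2\le\ip a\delta^2+\kappa^2|\delta_\perp|^2 .
\end{equation}
By \eqref{eq:W2}, \eqref{eq:split} and $|\delta|\le3\gamma$, we have $|\ip a\delta|\ge\gamma$. The vectors $\delta$ of any two pairs differ by at most $2s<2\gamma$. So we can choose the sign of $a$ such that $\ip a\delta\ge\gamma$ for all pairs. Taking square roots in \eqref{eq:split},
\[
2\gamma(1-2\tau)\le\ip a\delta+\frac{\kappa^2|\delta_\perp|^2}{2\gamma}\le\ip ae+\ip au+\frac{\kappa^2}{\gamma}\big(|u_\perp|^2+s^2\big).
\]
Since $|u|\le2\gamma$, we have $\ip au\le(|u|^2-|u_\perp|^2)^{1/2}\le|u|-|u_\perp|^2/(4\gamma)$. As $\kappa^2\le1/4$, the terms in $|u_\perp|^2$ have a nonpositive sum. Therefore
\[
-4\gamma\tau\le\ip ae-\gamma s^2+\gamma s^2/4 .
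\]
Since $4\tau=s^2/4$, every pair has $\ip ae\ge\gamma s^2/2$.

Now draw $\xi_\pm$ from the two distributions in the definition of hardness. Applying that definition to each row of $V$ gives $|\EE e|\le\epsilon|V|\le\gamma s^2/4$. This is a contradiction.

\textbf{Item 2.}
Let $p_\pm=(1,\pm1,0,\dots,0)^\top/\sqrt2\in\RR^m$. Choose $\beta_\pm>0$ with $\beta_+^2+\beta_-^2=1$ and $(\beta_-/\beta_+)^{L-1}=B$, so that $\beta_-^{L-1}=Q_B$. Set
\[
W_1=[\beta_+p_+,\ \beta_-p_-,\ 0],\qquad W_l=\beta_+p_+p_+^\top+\beta_-p_-p_-^\top\quad(1<l<L),\qquad W_L=p_-^\top .
\]
On the input $\bar x_y$ we get $z^l=B\beta_+^lp_++y\beta_-^lp_-$, which is nonnegative for $l\le L-1$. Thus $f(\theta;\bar x_y)=yQ_B$. This network has $\rho=1$, $s=0$ and $\mu\ge\gamma Q_B-\nu\ge(1-\tau/2)\gamma$.

Maximize $\mu$ over the compact set $\{\rho=1,\ \mu\ge(1-\tau)\gamma,\ s\le s_0\}$. By item 1, a maximizer lies in the open cone $\WW$. It is therefore a local maximizer.

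\textbf{Item 3.}
Let $\theta\in\WW$. The outputs on two hard samples with opposite labels differ by at most $(2\gamma+s_0+2\nu)\rho^L$, so $\mu\le2\gamma$. The output on $(\gamma B,\gamma y,\xi)$ is within $s_0\rho^L$ of the output on a hard prototype with label $y$. Since $s_0<(1-2\tau)\gamma$, it has sign $y$. \qed

\section{Proof of Proposition~\ref{prop:two}}

We describe the limit by $2\times2$ Gram matrices, in the spirit of \citet{jacot}. Define the two-column matrices
\begin{gather*}
Z_l=[z^l(\bar x_+),\,z^l(\bar x_-)],\qquad H_l=[h_+^l,\,h_-^l]=[h^l(\bar x_+),\,h^l(\bar x_-)],\\
U_l=Q^{-1}\big[\EE[\mathbf 1_{y=1}b^l],\ -\EE[\mathbf 1_{y=-1}b^l]\big].
\end{gather*}
They are bounded in Frobenius norm. Pass to a subsequence along which
\[
H_l^\top H_l\to S_l,\qquad U_l^\top U_l\to M_l,\qquad U_L\to(\lambda_1,-\lambda_2),\qquad Z_L\to(q_1,-q_2).
\]
The hypotheses give $W_l=U_lH_{l-1}^\top+o(1)$ in operator norm. Hence, in Frobenius norm,
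\begin{equation}\label{eq:fb}
Z_l=U_lS_{l-1}+o(1),\qquad W_{l+1}^\top U_{l+1}=H_lM_{l+1}+o(1).
\end{equation}

\textbf{Step 1: nondegeneracy.}
The matrix $S_0$ has diagonal entries $B^2+1$ and off-diagonal entries $B^2-1>0$. Its eigenvalues are $2B^2$ and $2$. For $1\le l\le L-1$, the matrix $S_l$ has nonnegative entries. If it were singular, we would have $|a_1h_+^l-a_2h_-^l|\to0$ for some $a_1,a_2\ge0$, not both zero. The remaining layers are positively homogeneous and uniformly Lipschitz, so this would give $a_1q_1+a_2q_2=0$. But $q_1,q_2\ge Q>0$. Thus $S_0,\dots,S_{L-1}$ are positive definite.

By \eqref{eq:fb}, $(q_1,-q_2)=(\lambda_1,-\lambda_2)S_{L-1}$, which forces $\lambda_1,\lambda_2>0$. We also have $\lambda_1+\lambda_2=1/Q$ and $\lambda_1q_1+\lambda_2q_2=1$. Hence $q_1=q_2=Q$.

\textbf{Step 2: the equations of a neuron.}
Fix $1\le l\le L-1$. For one value of $(x,y,g)$, write $\bar z=z^l(\bar x_y)$ and $\tilde b=W_{l+1}^\top b^{l+1}$. If $\bar z_j>0$ and $b_j^l\ne\tilde b_j$, then $z_j^l(x)\le0$. If $\bar z_j<0$ and $b_j^l\neq0$, then $z_j^l(x)\ge0$. Therefore
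\begin{equation}\label{eq:compl}
\sum_j\Big(\sigma(\bar z_j)\,|b_j^l-\tilde b_j|+\sigma(-\bar z_j)\,|b_j^l|\Big)\le|\bar z-z^l(x)|\,|\tilde b|\to0
\end{equation}
uniformly over the values of the triple.

Consider the measure $\sum|z|^2\delta_{z/|z|}$ on the unit circle, where the sum runs over the nonzero rows $z$ of $Z_l$. Along a further subsequence it converges weakly to a measure $\chi_l$. Average \eqref{eq:compl} over each class, and use \eqref{eq:fb} and the Cauchy--Schwarz inequality. We find that the continuous, nonnegative, $2$-homogeneous function
\[
\sum_{i=1}^2\Big(\sigma(z_i)\,\big|(S_{l-1}^{-1}z-M_{l+1}\sigma(z))_i\big|+\sigma(-z_i)\,\big|(S_{l-1}^{-1}z)_i\big|\Big)
\]
has integral zero against $\chi_l$. It therefore vanishes on the support of $\chi_l$.

Let $z$ be in the support, and put $u=S_{l-1}^{-1}z$. If $z_2<0$, then $u_2=0$, so $z$ is $u_1$ times the first column of $S_{l-1}$. This forces $u_1<0$ and $z_1<0$. But $z_1<0$ implies $u_1=0$, a contradiction. By symmetry, $z\ge0$ on the support. Hence $H_l=Z_l+o(1)$, and
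\begin{equation}\label{eq:SM}
S_l=\int zz^\top d\chi_l,\qquad M_l=S_{l-1}^{-1}S_lS_{l-1}^{-1},\qquad Z_l^\top U_l\to S_lS_{l-1}^{-1}.
\end{equation}
Moreover, the symmetric matrix $J_l=S_{l-1}^{-1}-M_{l+1}$ satisfies
\begin{equation}\label{eq:J}
z_i\,(J_lz)_i=0\qquad\text{for }i=1,2\text{ and all $z$ in the support of }\chi_l.
\end{equation}

Suppose that $S_l$ is not diagonal. Then the support contains a point $z$ with two positive coordinates, and $J_lz=0$. Since $S_l$ is invertible, the support also contains a point $z'$ not parallel to $z$, and $z'^\top J_lz'=0$. So the bilinear form $J_l$ vanishes on the basis $(z,z')$. We have shown that
\begin{equation}\label{eq:dich}
\text{if $S_l$ is not diagonal, then }M_{l+1}=S_{l-1}^{-1}.
\end{equation}
Since $M_L$ has rank one, $S_{L-1}$ is diagonal. By Step 1, $S_{L-1}=\operatorname{diag}(Q/\lambda_1,Q/\lambda_2)$. The support of $\chi_{L-1}$ then consists of the two coordinate vectors, and \eqref{eq:J} gives
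\begin{equation}\label{eq:diag}
(S_{L-2}^{-1})_{ii}=\lambda_i^2\qquad(i=1,2).
\end{equation}

\textbf{Step 3: $S_{L-2}$ is not diagonal.}
Suppose that $S_l,\dots,S_{L-1}$ are diagonal for some $1\le l\le L-2$. We show that $S_{l-1}$ is diagonal too. Since $S_0$ is not diagonal, the claim then follows by downward induction.

For one value of $(x,y,g)$, put $c_j=\ip{b^j}{z^j(\bar x_+)}$. Then $c_L\to Q$. For $l\le j\le L-1$, we have
\[
W_{j+1}^\top b^{j+1}=H_jU_{j+1}^\top b^{j+1}+o(1)=\kappa_+h_+^j+\kappa_-h_-^j+o(1)
\]
with bounded scalars $\kappa_\pm$. Also $0\le\ip{D_jh_-^j}{h_+^j}\le\ip{h_-^j}{h_+^j}\to0$. It follows that
\[
c_{j+1}=\kappa_+|h_+^j|^2+o(1),\qquad c_j=\kappa_+\ip{D_jh_+^j}{h_+^j}+o(1).
\]
So, up to $o(1)$, $c_j$ lies between $0$ and $c_{j+1}$. Starting from $c_L$, we obtain
\[
-o(1)\le c_l\le c_{l+1}+o(1),
\]
uniformly over the values of the triple.

By \eqref{eq:SM}, $-Q^{-1}\EE[\mathbf 1_{y=-1}c_j]\to(S_jS_{j-1}^{-1})_{12}$ for $j\le L-1$. This limit is zero for $j=l+1$. By the last display, it is zero for $j=l$ as well. Since $S_l$ is diagonal and invertible, $S_{l-1}$ is diagonal.

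\textbf{Step 4: solving the recursion.}
The matrix $P=S_{L-2}S_{L-1}^{-1}$ has positive entries, and $S_{L-2}=PS_{L-1}$. Suppose that $1\le l\le L-2$ and $S_l=PS_{l+1}$. Then $S_l$ has positive entries. By \eqref{eq:dich} and \eqref{eq:SM},
\[
S_{l-1}=M_{l+1}^{-1}=S_lS_{l+1}^{-1}S_l=PS_l .
\]
Consequently
\[
S_0=P^{L-1}S_{L-1}=S_{L-1}^{1/2}\,Y^{-(L-1)}S_{L-1}^{1/2},\qquad\text{where }Y=S_{L-1}^{1/2}S_{L-2}^{-1}S_{L-1}^{1/2}.
\]
The matrix $Y$ is positive definite and not diagonal, so it has two distinct positive eigenvalues. By \eqref{eq:diag}, $Y_{ii}=Q\lambda_i$, and hence $\operatorname{tr}Y=1$.

Interpolate the positive decreasing function $t\mapsto t^{-(L-1)}$ linearly at the two eigenvalues. This gives $Y^{-(L-1)}=a_0I-a_1Y$ with $a_0,a_1>0$. Thus $(S_0)_{ii}=a_0Q/\lambda_i-a_1Q^2$. The diagonal entries of $S_0$ are equal, so $\lambda_1=\lambda_2=1/(2Q)$.

It follows that $S_{L-1}=2Q^2I$ and $Y^{L-1}=2Q^2S_0^{-1}$. The eigenvalues of $Y$ are therefore $(Q/B)^{2/(L-1)}$ and $Q^{2/(L-1)}$. Their sum is $1$, which means that $Q=Q_B$. \qed

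\section{Proof of Theorem~\ref{thm:gf}}

In this section, constants $C,c>0$ may depend on $L,\alpha,\Xi,\gamma,B,T$ and the loss, but not on $K$ or $m$. The symbol $o(1)$ refers to $K\to\infty$. It is uniform in the width, the dataset, the good initialization (defined below) and the solution.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:init}
Let $A=\max\{1,3\alpha\}$. There is $c_0>0$, depending only on $L,\alpha,B$, such that for each $T$ the following hold at $\theta_0$ with probability at least $1-Ce^{-cm}$:
\begin{enumerate}
\item[(a)] $\|W_l\|\le A$ for all $l$;
\item[(b)] $|p_+h^{L-1}(\bar x_+)-p_-h^{L-1}(\bar x_-)|\ge c_0(p_++p_-)$ for all $p_\pm\ge0$;
\item[(c)] $|f(\theta_0;T\bar x_\pm)|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) is the standard bound for Gaussian matrices, since $m\ge d$. Let $\Sigma_0$ be the Gram matrix of $\bar x_\pm$, and let $\Sigma_l=\alpha^2\EE[\sigma(z)\sigma(z)^\top]$ with $z\sim\mathcal N(0,\Sigma_{l-1})$. By induction each $\Sigma_l$ is positive definite, because $z$ has a positive density on the open quadrant.

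Given the earlier layers, the Gram matrix of $h^l(\bar x_\pm)$ is an average of $m$ independent subexponential matrices. Its mean is obtained by applying the same continuous recursion to the previous Gram matrix. By Bernstein's inequality and induction, it lies within any fixed distance of $\Sigma_l$ with probability $1-Ce^{-cm}$. This gives (b) with $c_0=\frac12\lambda_{\min}(\Sigma_{L-1})^{1/2}$. Given the hidden layers, the outputs are centered Gaussians of variance $O(1/m)$, which gives (c).
\end{proof}

Call $\theta_0$ \emph{good} if it satisfies (a)--(c). Fix a good $\theta_0$ and a solution of (GF). The norm $\rho(\theta_0)$ is of order $\sqrt m$, so we measure the displacement instead:
\[
\Delta=\theta-\theta_0,\qquad r=\rho(\Delta),\qquad R=r+A\sqrt{N+2},\qquad v=|\dot\theta|/\sqrt L .
\]
Then $|\dot R|\le v$, $\|W_l\|\le\sqrt LR$ and $\prod_l\|W_l\|\le R^L$. Replacing one layer at a time gives
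\begin{equation}\label{eq:delta}
|f(\theta;x)-f(\Delta;x)|\le C|x|R^{L-1}.
\end{equation}

Write $\ell=e^{-\psi}$. For both losses, $\psi$ is a smooth increasing bijection of $\RR$, and
\begin{equation}\label{eq:psi}
(1+e^{-q})^{-1}\le\psi'(q)\le1,\qquad q\le\psi(q)\le\max\{q,0\}+1,\qquad q\psi'(q)\ge\psi(q)-2 .
\end{equation}
For the logistic loss, the first two statements follow from $u/(1+u)\le\ln(1+u)\le u$. The third follows from $q\psi'(q)\ge q-qe^{-q}$ for $q\ge0$, and from $|q|\psi'(q)\le|q|/\ell(q)\le1$ for $q<0$.

Define
\[
F=-\ln\sum_i\ell(q_i),\qquad\pi_i=e^{F-\psi(q_i)},\qquad\bar q=\sum_i\pi_i\psi'(q_i)\,q_i .
\]
Then $\pi$ is a probability vector. For almost every $t$ we have $\dot\theta=\LL G$, where $G=\sum_i\pi_i\psi'(q_i)y_ig_i$ and $g_i\in\DD f(\theta;x_i)$. Moreover,
\begin{equation}\label{eq:basic}
\dot F=\LL|G|^2=|G|\,|\dot\theta|,\qquad\ip G\theta=L\bar q,\qquad\bar q\ge F+\sum_i\pi_i\ln\frac1{\pi_i}-2 .
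\end{equation}
The next lemma is a width-independent version of the monotonicity argument of \citet{lyuli}.

\begin{lemma}\label{lem:mono}
There is a constant $C_0$ with the following property. Suppose that $\sum_i\pi_i\ln(1/\pi_i)\ge H$ on a time interval, for a number $H$, and put
\[
\Phi_H=F+H-2-C_0\nu R^{L-1}.
\]
If $\Phi_H>0$ at the start of the interval, then $\Phi_H>0$ throughout, and almost everywhere
\[
|G|\ge\frac{\Phi_H}R,\qquad\frac d{dt}\ln\frac{\Phi_H}{R^L}\ge\frac{L(v-\dot R)}R\ge0 .
\]
\end{lemma}

\begin{proof}
The block $G_l$ has the form $\sum_i\pi_i\psi'(q_i)y_ib_i^l\,h^{l-1}(x_i)^\top$. In the factor $h^{l-1}(x_i)$, replace $x_i$ by its prototype. This changes $G_l$ by at most $C\nu R^{L-1}$ in nuclear norm, and the resulting matrix has rank at most $N+2$. By (a),
\[
\ip G{\theta_0}\le A\sqrt{L(N+2)}\,|G|+C_0\nu R^{L-1}
\]
for a suitable $C_0$. Adding $\ip G\Delta\le\sqrt L\,r|G|$ and using \eqref{eq:basic}, we get
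\[
\sqrt L\,R|G|\ge L(F+H-2)-C_0\nu R^{L-1}\ge L\Phi_H .
\]
Since $\dot F=\sqrt L|G|v$ and $|\dot R|\le v$, it follows that
\[
\dot\Phi_H\ge\frac vR\Big(L(F+H-2)-C_0\nu R^{L-1}-(L-1)C_0\nu R^{L-1}\Big)=\frac{Lv}R\,\Phi_H .
\]
All claims follow from these two inequalities.
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:gf}}

Let $\Lambda=\ln K$, and let $\omega$ be the total $\pi$-weight of the hard samples. Since $|q_i|\le CR^L$ and $\psi$ is $1$-Lipschitz,
\begin{equation}\label{eq:omega}
\omega\le Ne^{CR^L}/K .
\end{equation}
Two hard samples with opposite labels are at distance at most $2$, so one of them has $q_i\le R^L$. Hence, at all times,
\begin{equation}\label{eq:Fup}
F\le R^L+1 .
\end{equation}

Let $t_1$ be the first time at which $\omega=1/\Lambda$ or $R=\Lambda$. For large $K$ we have $t_1>0$. Let $q_\pm=\pm f(\theta;T\bar x_\pm)$ and $q_*=\min\{q_+,q_-\}$. On $[0,t_1]$ we have $\nu R^L=o(1)$, so each easy $q_i$ is within $1/2$ of the value $q_\pm$ at its prototype. Therefore each easy sample has $\pi_i\le e/K$, and on $[0,t_1]$
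\begin{equation}\label{eq:easy}
\sum_i\pi_i\ln\frac1{\pi_i}\ge(1-\omega)(\Lambda-1)\ge\Lambda-2,\qquad|F+\Lambda-\psi(q_*)|\le2 .
\end{equation}
Put $\Phi=\Phi_{\Lambda-2}$. On $[0,t_1]$ we have $F+\Lambda-5\le\Phi\le F+\Lambda$, and so $\Phi=\psi(q_*)+O(1)$.

\textbf{Step 1: the easy samples are fitted.}
By (c) and \eqref{eq:easy}, $F(0)+\Lambda\ge-3$. Since $F$ is nondecreasing, the easy samples have $\psi(q_i)\ge-6$ on $[0,t_1]$. So they have $\psi'(q_i)\ge c_1$, where $c_1>0$ depends only on the loss.

By (a), there is $r_0\in(0,1]$, depending only on $L,\alpha,B$, such that $h^{L-1}(\bar x_\pm)$ stay within $c_0/4$ of their initial values while $r\le r_0$. We now fix
\[
T=\max\{4,\ 18/(c_0c_1r_0)\}.
\]
Until $r$ reaches $r_0$, \eqref{eq:omega} gives $\omega=O(1/K)$, and so $t<t_1$. During this period the last block of $G$ is the transpose of
\[
T\big(p_+h^{L-1}(\bar x_+)-p_-h^{L-1}(\bar x_-)\big)+o(1),
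\]
where $p_\pm\ge0$ and $p_++p_-\ge c_1(1-\omega)$. By (b), $|G|\ge c_0c_1T/2$ for large $K$.

The function $F$ is bounded on $\{r\le r_0\}$, and $\dot F=e^{-F}|G|^2/n$. So $r$ first reaches $r_0$ at a finite time $t_0<t_1$. Moreover,
\[
F(t_0)-F(0)=\int_0^{t_0}|G|\,|\dot\theta|\,dt\ge c_0c_1Tr_0/2\ge9 .
\]
Thus $\Phi(t_0)\ge1$.

\textbf{Step 2: the margin on the easy samples becomes nearly optimal.}
By Lemma~\ref{lem:mono} and \eqref{eq:easy}, on $[t_0,t_1]$ we have $c\le\Phi/R^L\le C$ and $|G|\ge c$. As in Step 1, $t_1$ is finite. By \eqref{eq:omega} and the definition of $t_1$,
\begin{equation}\label{eq:R1}
R(t_1)^L\ge c\Lambda .
\end{equation}
Let $I\subset[t_0,t_1]$ be the interval from the last time at which $R=R(t_1)^{1/2}$ to the time $t_1$. Suppose that $\dot R\le(1-\zeta)v$ almost everywhere on $I$, for some $\zeta>0$. Then $v-\dot R\ge\zeta\dot R$, and Lemma~\ref{lem:mono} gives $\ln(C/c)\ge\frac12L\zeta\ln R(t_1)$.

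By \eqref{eq:R1}, there is therefore a time $t_*\in I$ at which (GF) holds and $\dot R\ge(1-o(1))v$. The ratio $\dot R/v$ is the cosine of the angle between $G$ and $\Delta$. Since $|G|\le CR^{L-1}$, at time $t_*$ we have
\begin{equation}\label{eq:align}
G=\frac{\ip G\Delta}{Lr^2}\,\Delta+o(r^{L-1}),\qquad r\to\infty,\qquad r/R\to1 .
\end{equation}

At this time, $cr^L\le q_*\le Cr^L$. Take any sequence of instances with $K\to\infty$, and pass to a subsequence along which $q_*/(Tr^L)\to Q>0$. On the easy samples $\psi'(q_i)\to1$, and $\pi_i\le K^{-1}e^{3-(q_i-q_*)}$ by \eqref{eq:psi} and \eqref{eq:easy}. Hence the $\pi$-average of $q_i$ over the easy samples is $q_*+O(1)$, and $\bar q=q_*+o(r^L)$.

Each $G_l$ has nuclear norm at most $CR^{L-1}$, so $\ip G\Delta=L\bar q+O(R^{L-1})$. Then \eqref{eq:align} and (a) yield
\[
\Big\|\frac{G_l}{Tr^{L-1}}-Q\,\frac{W_l}r\Big\|\to0\qquad\text{for all }l.
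\]
Draw an easy sample $i$ with probability proportional to $\pi_i$, and put $x=x_i/T$ and $y=y_i$. By homogeneity, $g_i/(Tr^{L-1})$ is a finite convex combination of backpropagation gradients of $f(\cdot\,;x)$ at $\theta/r$. Draw $g$ according to this combination. Then $\EE[yg]=G/(Tr^{L-1})+o(1)$, and the networks $\theta/r$ satisfy all hypotheses of Proposition~\ref{prop:two}. Thus $Q=Q_B$.

Since the sequence was arbitrary, $\Phi/R^L=TQ_B+o(1)$ at time $t_*$. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:t1}
\Phi(t_1)\ge(TQ_B-o(1))\,R(t_1)^L .
\end{equation}

\textbf{Step 3: the hard samples take over.}
At time $t_1$, \eqref{eq:t1} and $T\ge4$ give $F\ge\Phi-\Lambda\ge3R^L-\Lambda$. Together with \eqref{eq:Fup}, this gives $2R^L\le\Lambda+1$. Hence $R(t_1)<\Lambda$, and so $\omega(t_1)=1/\Lambda$.

Let $\bar\Delta=\Delta(t_1)/r(t_1)$, so that $\rho(\bar\Delta)=1$. By \eqref{eq:t1} and \eqref{eq:delta},
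\[
\pm f(\bar\Delta;\bar x_\pm)\ge Q_B-o(1).
\]
The points $\bar x_\pm$ differ only in the shortcut, so $f(\bar\Delta;\bar x_+)-f(\bar\Delta;\bar x_-)\le2(1-s(\bar\Delta)^2)^{1/2}$. By \eqref{eq:B},
\begin{equation}\label{eq:s}
s(\bar\Delta)\le\sqrt{1-Q_B^2}+o(1)\le\tau\gamma/4+o(1)<s_0 .
\end{equation}
A hard prototype with label $y$ has the form $x=\gamma\bar x_y+(0,0,\xi)$. Using \eqref{eq:B} again,
\[
yf(\bar\Delta;x)\ge\gamma Q_B-s(\bar\Delta)-o(1)\ge(1-\tau/4)\gamma-o(1).
\]
By \eqref{eq:delta}, every hard sample has $q_i\ge((1-\tau/4)\gamma-o(1))R^L$ at time $t_1$. Since $\omega=1/\Lambda$, some hard sample has $\pi_i\ge1/(N\Lambda)$. For this sample, $F=\psi(q_i)+\ln\pi_i\ge q_i-\ln(N\Lambda)$. By \eqref{eq:R1},
\begin{equation}\label{eq:hand}
\Phi_0(t_1)\ge\big((1-\tau/4)\gamma-o(1)\big)R(t_1)^L .
\end{equation}

\textbf{Step 4: the flow is captured.}
Lemma~\ref{lem:mono} applies with $H=0$ on $[t_1,\infty)$, so \eqref{eq:hand} persists at all later times. For $t\ge t_1$, \eqref{eq:Fup} gives $R^L\ge F(t_1)-1\ge c\Lambda$. Also $\psi(q_i)\ge F>1$, so $q_i\ge F-1$ for every $i$. By \eqref{eq:delta}, once $K$ is large enough,
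\[
\mu(\Delta(t))\ge(1-\tau/3)\gamma\qquad\text{for all }t\ge t_1 .
\]
By Theorem~\ref{thm:land}, the continuous function $s(\Delta(t))$ never equals $s_0$ on $[t_1,\infty)$. By \eqref{eq:s}, it stays below $s_0$.

We have $|G|\ge c$ on each of $[0,t_0]$, $[t_0,t_1]$ and $[t_1,\infty)$. Since $\frac d{dt}\LL^{-1}=|G|^2$, it follows that $\LL(\theta(t))\le1/(c^2t)$. By \eqref{eq:Fup},
\[
R(t)^L\ge\ln(c^2t/n)-1 .
\]
So $R(t)\to\infty$, and $t_1$ is bounded, uniformly over widths and solutions.

For $t\ge t_1$, the point $\Delta/r$ lies in the compact set $\{\rho=1,\ \mu\ge(1-\tau/3)\gamma,\ s\le s_0\}$. By Theorem~\ref{thm:land}, this set is contained in the open cone
\[
\WW'=\{\mu>(1-\tau/2)\gamma,\ s<s_0\}\subset\WW .
\]
For fixed $\theta_0$, the difference $\theta/r-\Delta/r=\theta_0/r$ tends to zero. We conclude that for every good $\theta_0$ and every $\rho_1>0$ there is $\bar t$ such that all solutions satisfy
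\begin{equation}\label{eq:entry}
\theta(t)\in\WW'\quad\text{and}\quad|\theta(t)|>\rho_1\qquad\text{for all }t\ge\bar t .
\end{equation}
Together with Lemma~\ref{lem:init}, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:sgd}}

Fix the dataset, the width and a good $\theta_0$. Constants may now depend on all of these, but not on $\eta$. We treat SGD. For GD the same proof applies, with all martingale terms equal to zero.

Let $\Psi$ be a locally bounded set-valued map with closed graph and nonempty convex values. Call a finite sequence $(u_j)$ a \emph{$\zeta$-path} of $\Psi$ with steps $\beta_j\in(0,\zeta]$ if there are vectors $v_j$ such that each $(u_j,v_j)$ is within $\zeta$ of the graph of $\Psi$, and
\[
\Big|u_j-u_0-\sum_{i<j}\beta_iv_i\Big|\le\zeta\qquad\text{for all }j.
\]
Its duration is $\sum_j\beta_j$. We use the following standard consequence of the Arzel\`a--Ascoli theorem and the convergence theorem for differential inclusions \citep[Section 1.4]{aubin}.

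\begin{quote}
$(*)$ A sequence of $\zeta$-paths with $\zeta\to0$, contained in a compact set and of bounded duration, has a subsequence whose interpolations converge uniformly to a solution of $\dot u\in\Psi(u)$.
\end{quote}

\textbf{Step 1: the limiting dynamics of the direction.}
Define
\[
\Psi(u)=\Big\{v-\ip vu\,u:\ v\in\operatorname{conv}\bigcup_{i\in\arg\min_kq_k(u)}y_i\,\DD f(u;x_i)\Big\}.
\]
Along an absolutely continuous curve in the unit sphere, the chain rule gives $\frac d{dt}\min_iq_i(u)=\ip w{\dot u}$ for all $w\in\Psi(u)$ and almost every $t$. So $\mu$ is nondecreasing along solutions of $\dot u\in\Psi(u)$ in the sphere. It is constant only along solutions that rest in the critical set $\{|u|=1:\ 0\in\Psi(u)\}$.

The critical set is semialgebraic. It has finitely many components, each connected by rectifiable paths, and $\mu$ is constant on each component by the same chain rule. We can therefore choose a value $\mu_1\in((1-\tau)\gamma,(1-\tau/2)\gamma)$ that $\mu$ does not take on the critical set.

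There is $\zeta\in(0,1)$ such that every $\zeta$-path in the sphere, of duration at most $2$ and with $\mu(u_0)\ge\mu_1$, has the following properties:
\begin{enumerate}
\item[(i)] $\mu>(1-\tau)\gamma$ along the whole path;
\item[(ii)] if the duration is at least $1$, then $\mu\ge\mu_1$ at the last point.
\end{enumerate}
Indeed, otherwise $(*)$ would give a solution along which $\mu$ decreases, or one along which $\mu=\mu_1$ for a unit of time. Both are impossible.

\textbf{Step 2: stability for all time.}
Suppose that the iteration starts in $\WW'$ with norm larger than a number $\rho_1\ge1$, chosen below. Put $u_j=\theta_j/|\theta_j|$, and let $j_*$ be the first index with $\mu(\theta_j)\le(1-\tau)\gamma$. For $j<j_*$, all $q_i(\theta_j)$ are at least $c|\theta_j|^L$. Write
\[
\theta_{j+1}=\theta_j+\beta_j|\theta_j|X_j,\qquad\beta_j=\eta\,|\theta_j|^{L-2}\,\frac1n\sum_i|\ell'(q_i(\theta_j))| .
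\]
Then $|X_j|\le C$ and $\ip{X_j}{u_j}\ge0$. In particular $|\theta_j|$ is nondecreasing. The exponential decay of $\ell'$ gives $\beta_j\le C\eta/|\theta_j|$.

The conditional mean $\bar X_j$ of $X_j$ is a convex combination of the vectors $y_ig_i(u_j)$, with weights proportional to $|\ell'(q_i(\theta_j))|$. Hence $\ip{\bar X_j}{u_j}\ge c$. As the norm grows, these weights concentrate on the indices that nearly minimize $q_i(u_j)$. Put $v_j=\bar X_j-\ip{\bar X_j}{u_j}u_j$. By compactness of the sphere, we can choose $\rho_1$ so that $(u_j,v_j)$ is always within $\zeta$ of the graph of $\Psi$.

For small $\eta$,
\[
u_{j+1}=u_j+\beta_jv_j+e_j+O(\beta_j^2),
\]
where $e_j$ is a martingale difference with $|e_j|\le C\beta_j$. Since $|\theta_{j+1}|\ge|\theta_j|(1+\beta_j\ip{X_j}{u_j})$,
\[
\EE\Big[\frac1{|\theta_j|}-\frac1{|\theta_{j+1}|}\ \Big|\ \theta_0,\dots,\theta_j\Big]\ge\frac{c\beta_j}{|\theta_j|}\ge\frac{c'\beta_j^2}\eta .
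\]
Summing over $j<j_*$ gives $\EE\sum_{j<j_*}\beta_j^2\le C\eta$. By the inequalities of Doob and Markov, for small $\eta$, all partial sums of the errors $e_j+O(\beta_j^2)$ up to $j_*$ have norm at most $\zeta/2$, with probability at least $1-\delta/2$.

On this event, every finite segment of $(u_j)_{j\le j_*}$ is a $\zeta$-path. Cut the sequence into consecutive segments of duration between $1$ and $2$, with possibly a shorter last one. By (ii), each segment starts with $\mu\ge\mu_1$. By (i), $j_*=\infty$.

By Theorem~\ref{thm:land}, the set $\{|u|=1,\ \mu\ge(1-\tau)\gamma\}$ is the disjoint union of two compact sets, on which $s<s_0$ and $s>s_0$ respectively. The steps of $u_j$ have length $O(\eta)$, so for small $\eta$ the sequence cannot pass from the first set to the second. Thus $\theta_j\in\WW$ for all $j$.

Finally, $\sum_j\beta_j^2<\infty$ almost surely on this event, whereas $\beta_j$ would be bounded below if $|\theta_j|$ were bounded. So $|\theta_j|\to\infty$, and $\LL(\theta_j)\to0$.

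\textbf{Step 3: entering the cone.}
Take $\bar t$ from \eqref{eq:entry} for the number $\rho_1$ of Step 2. Up to time $\bar t$, all solutions of (GF) stay within $(\bar t\,\LL(\theta_0))^{1/2}$ of $\theta_0$. Run SGD from $\theta_0$ for $\lfloor\bar t/\eta\rfloor$ steps, and stop it if its distance from $\theta_0$ exceeds this radius by $1$.

The accumulated sampling noise is a martingale with second moment $O(\eta)$. By Doob's inequality, with probability $1-O(\eta^{1/2})$ the stopped iterates form an $\eta^{1/4}$-path of the right-hand side of (GF). By $(*)$ and \eqref{eq:entry}, for small $\eta$ no such path is stopped early, and every such path ends in the open set $\WW'\cap\{|\theta|>\rho_1\}$. For small $\eta$ this has probability at least $1-\delta/2$. Step 2 applies from that iterate on. \qed

\section{Proof of Theorem~\ref{thm:gap}}

Let $k=\lfloor(d-3)/2\rfloor$. For $u,v\in\{0,1\}^k$ with $u\ne0$, put
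\[
\xi=\frac{(1,u,v)}{2\sqrt{2k+1}},\qquad y=(-1)^{u^\top v},
\]
and append a zero coordinate to $\xi$ if $d$ is even. Let $\Xi$ consist of these points.

\textbf{Step 1: the task is hard.}
For each $u\neq0$, exactly half of the vectors $v$ have each label. Let $\EE$ be the uniform average over $\Xi$, and let $\EE_\pm$ be the uniform averages over the two classes. Then $\EE_+\phi-\EE_-\phi=2\EE[y\phi]$ for every $\phi$, and this vanishes when $\phi$ depends only on $u$. The Hadamard matrix $((-1)^{u^\top v})$ has operator norm $2^{k/2}$. Hence
\[
\big|\EE[y\,\phi_1(u)\phi_2(v)]\big|\le(2^k-1)^{-1/2}\qquad\text{whenever }|\phi_1|,|\phi_2|\le1 .
\]
Write $c+w^\top\xi=a(u)+b(v)$ with $|b(v)|\le|w|$. Then
\[
\sigma(a(u)+b(v))=\sigma(a(u))+\int_{-|w|}^{|w|}\mathbf 1_{a(u)+t>0}\,\big(\mathbf 1_{0<t<b(v)}-\mathbf 1_{b(v)<t<0}\big)\,dt .
\]
So $\Xi$ is $\epsilon$-hard with $\epsilon=4(2^k-1)^{-1/2}$. Take $\gamma=(32\epsilon)^{1/4}=O(2^{-d/16})$, which is at most $1/4$ for large $d$. The open set in the theorem is $\mathcal S(T,K)$, where $T$ and $K\ge K_0$ are given by Theorem~\ref{thm:gf}.

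\textbf{Step 2: a deep network has a large margin.}
For an integer $p\in[0,k]$,
\[
(-1)^p=1-2\sigma(p)+4\sum_{j=1}^{k-1}(-1)^{j+1}\sigma(p-j).
\]
Regard the constant $1$ and the bits $u_j,v_j$ as the corresponding coordinates of $\xi$ multiplied by $2\sqrt{2k+1}$. Let $x^{(2)}$ denote the shortcut.

The first layer computes $\sigma(u_j+v_j-1)=u_jv_j$ for $j\le k$, together with $\sigma(1)$ and $\sigma(\pm x^{(2)})$. The second layer copies the last three units, and computes $\sigma(u^\top v-j)$ for $0\le j<k$. The third layer forms $(-1)^{u^\top v}+x^{(2)}$. If $L>3$, the positive and negative parts of this number are carried by two units to the output. The width needed is $k+3\le d$.

The first three layers have norms $O(k)$, $O(k^{3/2})$ and $O(k^{1/2})$, and the others have norm $\sqrt2$. Rescaling the layers to equal norms, without changing the function, gives $\rho^L=O_L(k^3)$. The output is $(1+\gamma)y$ on the hard prototypes. On the easy prototypes $\xi=0$, and the output is $Ty$. Since $\nu\le\tau\gamma$ is exponentially small, $\mu_m^*\ge\rho^{-L}-\nu\ge c_Ld^{-3}$. This is item 1.

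\textbf{Step 3: comparison.}
By Theorems~\ref{thm:gf} and~\ref{thm:sgd}, the loss tends to zero and the trained network eventually lies in $\WW$. By Theorem~\ref{thm:land}, its margin is then at most $2\gamma=O(2^{-d/16})$. For large $d$ this is at most $2^{-d/20}\mu_m^*$, which proves item 2.

A flipped prototype $(\gamma B,-\gamma y,\xi)$ is within $2\gamma+\nu<\mu_m^*$ of a training sample with label $y$. So every max-margin network assigns it the label $y$. By Theorem~\ref{thm:land}, every network in $\WW$ assigns it the label $-y$. This proves item 3. \qed

\end{document}
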